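# A Dichotomy for the Plausibility Horizon of Reservoir Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reservoir computing (RC) forecasts a time series by feeding a trained readout back into a contracting dynamical system. For chaotic data, noise of size $\delta$ generally destroys the accuracy of a forecast after a time of order $\log(1/\delta)$. We ask how long a forecast can remain *plausible*, meaning that each of its short windows resembles some window of the data. For observable data from a locally maximal hyperbolic set we show that there are exactly two answers. If the unstable slices of the set are locally contractible, then a linear reservoir of fixed dimension has a zero-loss readout whose forecasts stay plausible forever, even when the set is not attracting. Otherwise, every continuous forecaster fails within time $O(\log(1/\delta))$ under worst-case noise, with constants that depend only on the plant. The logarithmic bound also holds for the time-reversed Lorenz attractor.

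## I. Introduction

This paper concerns long-term forecasting in *reservoir computing (RC)*. In RC a measured signal drives a fixed dynamical system, a readout is fitted to recover the signal from the driven state, and the loop is then closed [1]. Bizyaeva, Castaños and Moreno [2] recently identified contracting reservoirs with Kazantzis-Kravaris-Luenberger (KKL) output predictors [3]. They proved that every readout with zero training loss forecasts exactly from a synchronized state. They also bounded the error from an imperfect initial state by a quantity that grows exponentially in time.

Exponential error growth is unavoidable for chaotic data. Yet a good reservoir keeps producing signals that look like the data long after it has lost the true trajectory [4]. The results of [2] do not decide whether this happens, because the loss fixes the readout only on the synchronized set. Can the remaining freedom always be used to keep forecasts plausible? If not, how long can plausibility last?

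We show that the answer is set by the topology of the data along its expanding directions. A single gap in the unstable slice of a periodic orbit limits every continuous forecaster to a logarithmic horizon (Proposition III.1). Conversely, suppose that the data set has no equilibria and that nearby states can be moved continuously into its stable set. Then a cascade of identical low-pass filters achieves an infinite horizon (Proposition IV.1). Our main result, Proposition V.1, gives a necessary and sufficient condition for hyperbolic sets and shows that no intermediate behavior occurs.

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_P=(v^\top Pv)^{1/2}$, and $\|\cdot\|_\infty$ for the supremum norm of a signal. The Lie derivative along $f$ is $L_f$, and $\mathcal X_\eta$ is the closed $\eta$-neighborhood of a set $\mathcal X$.

For a point $x$ of a hyperbolic set or periodic orbit, $W^u_a(x)$ and $W^s_a(x)$ are the open discs of small radius $a$ in its *strong* unstable and stable manifolds. Distance within a strong unstable manifold is denoted $d^u$. The *unstable slice* of $\mathcal X$ at $x$ is
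$$S_a(x)=\mathcal X\cap W^u_a(x).$$
A space is *locally contractible* if every neighborhood $V$ of every point contains a neighborhood of that point whose inclusion in $V$ is homotopic to a constant.

## II. Reservoirs and Plausible Forecasts

Consider the plant
$$\dot x=f(x),\qquad y=h(x),\qquad x\in\mathbb R^n,\ y\in\mathbb R^p, \tag{1}$$
with flow $\phi_t$. The data come from a compact set $\mathcal X$ that is invariant for all $t\in\mathbb R$. We take $f,h$ to be $C^\infty$ and cut them off outside a large ball. The following assumption holds throughout.

**Assumption 1 (Observability).** For some $m_0$, the map $(h,L_fh,\dots,L_f^{m_0-1}h)$ is injective on $\mathcal X$ and has injective derivative at each point of $\mathcal X$.

In the classical RC setting $y=x$, it holds with $m_0=1$.

### A. Reservoirs as output predictors

As in [2], a contracting reservoir is a system $\dot r=g(r,u)$ that is $L_u$-Lipschitz in $u$ and satisfies
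$$P\,\partial_rg+\partial_rg^\top P\preceq-2\lambda P$$
for some $P\succ0$ and $\lambda>0$. A *history* is a bounded continuous signal $v:(-\infty,0]\to\mathbb R^p$. It produces a unique bounded response, whose value $\mathcal E(v)$ at time zero satisfies
$$\|\mathcal E(v)-\mathcal E(v')\|\le \kappa L_u\lambda^{-1}\|v-v'\|_\infty, \tag{2}$$
where $\kappa^2$ is the condition number of $P$.

The history of a plant state $x$ is $y_x(s)=h(\phi_s(x))$, $s\le0$, and $H(x)=\mathcal E(y_x)$ is the synchronization map. A locally Lipschitz readout $\omega$ has *zero loss* if $\omega(H(x))=h(x)$ on $\mathcal X$. The forecast $\mathcal F(v)$ is the output of
$$\dot r=g(r,\omega(r)),\qquad \hat u=\omega(r),\qquad r(0)=\mathcal E(v). \tag{3}$$

More generally, a *continuous forecaster* is any map $\mathcal F$ from histories to continuous signals such that $\|v_j-v\|_\infty\to0$ implies $\mathcal F(v_j)\to\mathcal F(v)$ uniformly on compact intervals where the forecasts exist. By (2), every reservoir (3) is a continuous forecaster, whatever its loss.

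### B. The plausibility horizon

We compare a window of a signal $u$ with a true output by
$$d_t(u,x)=\max_{0\le s\le2}\|u(t+s)-h(\phi_s(x))\|.$$
Call $u$ *$(\varepsilon,T)$-plausible from $x$* if there are points $x_t\in\mathcal X$, with $x_0=x$, such that $d_t(u,x_t)\le\varepsilon$ for $0\le t\le T$. The first window must be accurate, which excludes forecasters that ignore their input. Later windows need only resemble some part of the data.

The *plausibility horizon* $T(\varepsilon,\delta)$ is the supremum of those $T\ge0$ for which $\mathcal F(v)$ is $(\varepsilon,T)$-plausible from $x$ whenever $x\in\mathcal X$ and $\|v-y_x\|_\infty\le\delta$. It is zero if there is no such $T$.

Suppose that a Lipschitz readout has zero loss and that (3) has Lipschitz constant $L_g$. Then (2) and the Gronwall estimate of [2, Proposition IV.1] give
$$T(\varepsilon,\delta)\ge L_g^{-1}\log(1/\delta)-C, \tag{4}$$
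with $C$ independent of $\delta$. For upper bounds, we convert forecasts into approximate plant trajectories.

**Lemma II.1 (Decoding).** *There is a continuous map $E:C([0,1],\mathbb R^p)\to\mathbb R^n$ with the following property. For every $\nu>0$ there is $\varepsilon>0$ such that, if $x_t\in\mathcal X$ and $d_t(u,x_t)\le\varepsilon$, the decoded curve $\xi(t)=E(u(t+\cdot))$ satisfies*
$$\|\xi(t+s)-\phi_s(x_t)\|\le\nu,\qquad 0\le s\le1. \tag{5}$$

*Proof.* The map $J(x)=(h(\phi_s(x)))_{0\le s\le1}$ is continuous, and it is injective on the compact set $\mathcal X$ by Assumption 1. Tietze's theorem extends its inverse to a continuous map $E$. By compactness there is $\varepsilon$ such that $x\in\mathcal X$ and $\|w-J(x)\|_\infty\le\varepsilon$ imply $\|E(w)-x\|\le\nu$. Apply this to $w=u(t+s+\cdot)$ and $x=\phi_s(x_t)$. ∎

### C. Earlier work on stable forecasting

The role of transverse stability in RC was analyzed in [4]. For linear plants and controllable linear reservoirs, Saqib and Padoan [5] show that exact readouts can assign the transverse eigenvalues freely. Berry and Das [6] bound the Lyapunov exponents of learned systems, assuming a retraction onto the embedded set. Topological restrictions on stable invariant sets are classical. Attractors of flows have the shape of finite polyhedra [7], and transitive Lyapunov stable Cantor sets of maps on manifolds are adding machines [8]. Section III shares its use of connectedness with [8].

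The closest work is that of Lu [9]. He considers positive-entropy dynamics with totally disconnected stable fibers, including the Lorenz attractor. Using Ledrappier-Young theory, he proves that their time reversal is not an *exact* continuous factor of an attractor of a finite-dimensional $C^2$ system. His theorem needs no initialization from data, so it is not a special case of ours. However, it does not exclude approximate models, give a failure time, or have a converse. We obtain all three for forecasting, and our obstructions require neither smoothness nor finite dimension of the model.

## III. A Gap in the Data Forces a Logarithmic Horizon

An *island* at $x_*$ is a nonempty compact, relatively open subset of an unstable slice $S_a(x_*)$ that does not contain $x_*$. For example, a slice that is locally a Cantor set has islands. In this section $\mathcal X$ need not be hyperbolic.

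**Proposition III.1 (Horizon Upper Bound).** *Suppose that $\mathcal X$ contains a hyperbolic periodic orbit $\gamma$ with an island at some $x_*\in\gamma$. Let $\chi>0$ be smaller than every positive Lyapunov exponent of $\gamma$. There are $\varepsilon_0,C>0$, depending only on (1), $\mathcal X$ and $\chi$, such that every continuous forecaster satisfies*
$$T(\varepsilon_0,\delta)\le\chi^{-1}\log(1/\delta)+C,\qquad 0<\delta\le1. \tag{6}$$

*Proof. Step 1: Coordinates.* Near $\gamma$ the flow is topologically conjugate, with time preserved, to its linearization on the normal bundle [10]. We unroll $\gamma$ and apply real Floquet theory. This gives a local homeomorphism $\Psi(\theta,\alpha,\beta)$, periodic in $\theta\in\mathbb R$, with $\Psi(0,0,0)=x_*$, in which the flow is
$$\dot\theta=1,\qquad\dot\alpha=U\alpha,\qquad\dot\beta=-V\beta. \tag{7}$$
We choose bases so that $U+U^\top\succ0$ and $V+V^\top\succ0$. After rescaling, $\Psi$ is defined for $\|\alpha\|,\|\beta\|<M$, with $M$ as large as we wish. By periodicity, its local inverses are uniformly continuous over any smaller closed cylinder. Put $\tilde{\mathcal X}=\Psi^{-1}(\mathcal X)$.

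Flowing backward by many periods, we may regard the island as a compact set $I\subset\{0<\|\alpha\|<1\}$ that is relatively open in the slice $\{\alpha:(0,\alpha,0)\in\tilde{\mathcal X}\}$. Choose $b>0$ so that the closed $3b$-neighborhood of $I$ lies in $\{0<\|\alpha\|<1\}$ and contains no other point of the slice. The compact shell
$$\Sigma=\{(0,\alpha,0):b\le\operatorname{dist}(\alpha,I)\le2b\}$$
then has positive distance from $\tilde{\mathcal X}$.

Fix $\chi_1>\chi$, still below the positive exponents of $\gamma$. Fix a small $\nu>0$ with $(1-2\nu)\chi_1\ge\chi$. By Lemma II.1, we can choose $\varepsilon_0$ so that (5) holds with error $\nu$ in the coordinates (7). All constants in $O(\nu)$ below depend only on these coordinates and on $I$.

*Step 2: A path of histories.* Fix $\alpha_1\in I$ and let $\Theta=\chi_1^{-1}\log(1/\delta)+\Theta_0$. Consider the path with three legs
$$\begin{aligned}
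&(-s,\ e^{-sU}\alpha_1,\ 0), && s \text{ from } \tfrac12 \text{ to } \Theta,\\
&(-\Theta,\ s\,e^{-\Theta U}\alpha_1,\ 0), && s \text{ from } 1 \text{ to } 0,\\
&(-s,\ 0,\ 0), && s \text{ from } \Theta \text{ to } \tfrac12 .
\end{aligned}$$
The first and third legs lie in $\tilde{\mathcal X}$. The second is the image under $\phi_{-\Theta}$ of a fixed compact arc in the strong unstable manifold of $x_*$. Its histories are therefore within $O(e^{-\chi_1\Theta})$ of the history of $\phi_{-\Theta}(x_*)\in\mathcal X$. We choose $\Theta_0\ge1$, independently of $\delta$, so that this distance is at most $\delta$ and the second leg has diameter at most $\nu$.

The histories $y_{\Psi(z)}$ vary continuously in $\|\cdot\|_\infty$ as $z$ runs along the path. On the outer legs they are time shifts of a uniformly continuous signal. On the middle leg, continuity follows from backward contraction.

*Step 3: Exit points.* Suppose that
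$$T(\varepsilon_0,\delta)>T:=\frac{\Theta+1}{1-2\nu}+2. \tag{8}$$
For $z$ on the path, decode $\mathcal F(y_{\Psi(z)})$ and lift it through $\Psi$, starting within $2\nu$ of $z$. Let $t_z$ be the first time this curve leaves $\mathcal B=\{\theta<0,\ \|\alpha\|<1\}$.

Apply (5) on consecutive unit intervals before the exit. On each, $\|\beta\|$ contracts by a fixed factor up to an error $2\nu$. Hence $\beta=O(\nu)$, and the lift stays in the chart. Also, $\theta$ increases by at least $1-2\nu$ on each interval, so $t_z<T$. Define
$$\ell(z)=\operatorname{dist}(\alpha(t_z),I).$$

First, $\ell(z)\notin[b,2b]$. Otherwise $\|\alpha(t_z)\|<1$, so $\theta(t_z)=0$ and the exit point is within $O(\nu)$ of $\Sigma$. By (5) it is also within $\nu$ of $\tilde{\mathcal X}$, which is impossible for small $\nu$.

Second, $|\ell(z')-\ell(z)|=O(\nu)$ for all $z'$ sufficiently near $z$. Indeed, (7) crosses both faces of $\mathcal B$ outward at a speed bounded below. By (5), the curve of $z$ is therefore outside $\overline{\mathcal B}$ at time $t_z+C_1\nu$, for a fixed $C_1$. It is inside the open set $\mathcal B$ on $[0,t_z-C_1\nu]$. Continuity of $\mathcal F$ and $E$ preserves both facts for nearby $z'$, so $|t_{z'}-t_z|\le C_1\nu$. By (5), the curve moves only $O(\nu)$ in that time.

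For small $\nu$, the sets $\{\ell<b\}$ and $\{\ell>2b\}$ are thus open and cover the path. Now apply (5) at $t=0$ to the two endpoints. The true orbit of the first reaches $(0,\alpha_1,0)$ at time $1/2$, so $\ell=O(\nu)$ there. The true orbit of the last reaches $(0,0,0)$, so $\ell\ge3b-O(\nu)$ there. This contradicts the connectedness of the path. Hence (8) is false, and (6) follows. ∎

The proof has an intuitive reading. A history that slowly departs from $\gamma$ is, up to noise, a history that stays on $\gamma$. A continuous forecaster must interpolate between departing and staying. Some intermediate forecast then departs through the gap around the island, where there are no data.

Continuity is essential here. A rule that picks any state of $\mathcal X$ consistent with the history and replays its true future has infinite horizon for small $\delta$.

**Corollary III.2 (Reversed Lorenz Data).** *Let (1) be the time reversal of the Lorenz system with parameters $(10,28,8/3)$, and let $\mathcal X$ be the Lorenz attractor. Then (6) holds for some $\chi>0$.*

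*Proof.* We argue in the original time direction. The set $\mathcal X$ is a robust singular-hyperbolic attractor containing the origin [11], so its local strong stable curves vary continuously. The strong stable curve of the origin meets $\mathcal X$ only at the origin [12]. Moreover, $\mathcal X$ is the homoclinic class of a hyperbolic periodic orbit $\gamma$ [13], so the stable manifold of $\gamma$ contains a dense subset of $\mathcal X$.

Fix a small $a$ and take $q$ in this subset close to the origin. The closure $K$ of $W^s_a(q)$ misses $\gamma$, and both its endpoints lie outside $\mathcal X$. It belongs to the strong stable manifold of a point of $\gamma$. Flowing $K\cap\mathcal X$ forward into a local strong stable disc of $\gamma$ gives an island for the reversed flow. ∎

## IV. Linear Reservoirs Can Have an Infinite Horizon

We now turn to constructions. Our reservoir is the linear KKL system $\dot r=Ar+Bu$ given by
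$$\dot r_1=k(u-r_1),\qquad \dot r_j=k(r_{j-1}-r_j),\quad 2\le j\le m, \tag{9}$$
with $r_j\in\mathbb R^p$ and $k>0$. It is contracting because $A$ is Hurwitz.

**Assumption 2 (Continuous Correction).** The set $\mathcal X$ contains no equilibrium. There are a compact neighborhood $N$ of $\mathcal X$ and a continuous map $\rho:N\to\mathbb R^n$, equal to the identity on $\mathcal X$, such that
$$\sup_{x\in N}\operatorname{dist}(\phi_t(\rho(x)),\mathcal X)\to0\qquad\text{as }t\to\infty.$$

This assumption does not require $\mathcal X$ to be stable or $\rho$ to be Lipschitz.

**Proposition IV.1 (Infinite Horizon).** *Suppose that Assumption 2 holds, or that $\mathcal X$ is asymptotically stable. Fix $m\ge m_0$ with $mp\ge4n+3$. For every $\varepsilon>0$ and all sufficiently large $k$, the reservoir (9) has a compactly supported $C^1$ readout with zero loss such that $T(\varepsilon,\delta)=\infty$ for some $\delta>0$.*

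*Proof.* We first work under Assumption 2. We build a smooth system that applies $\rho$ when needed, make it observable, and embed it in (9).

*Step 1: A self-correcting generator.* Fix $\nu\in(0,1)$ so that $\mathcal X_{4\nu}$ contains no equilibrium and
$$\nu\big(1+6\operatorname{Lip}(h)\,e^{2\operatorname{Lip}(f)}\big)\le\varepsilon. \tag{10}$$
Make the following choices in order.

1. Choose $\eta<\nu$ so that $\mathcal X_\eta\subset N$, and so that $\|\rho(x)-x\|<\nu$ and $\phi_t(\rho(x))\in\mathcal X_\nu$ for all $x\in\mathcal X_\eta$ and $t\ge0$. Assumption 2 handles large $t$, and continuity handles bounded $t$.
2. Choose $\eta'$ so that $\phi_t(\mathcal X_{\eta'})\subset\mathcal X_{\eta/2}$ for $0\le t\le4$.
3. Choose $\tau\ge10$ so that $\phi_{\tau-2}(\rho(\mathcal X_\eta))\subset\mathcal X_{\eta'/3}$.
4. Approximate $\rho(x)-x$ on $\mathcal X_\eta$ by a smooth $\Delta:\mathbb R^n\to\mathbb R^n$ with $\|\Delta\|\le\nu$. Do this so closely that, for $x\in\mathcal X_\eta$, the point $\phi_t(x+\Delta(x))$ lies in $\mathcal X_{2\nu}$ for $0\le t\le\tau-2$ and in $\mathcal X_{\eta'/2}$ at $t=\tau-2$.

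On $\mathcal M=\mathbb R^n\times\mathbb R^n\times(\mathbb R/\tau\mathbb Z)$, with state $\zeta=(x,w,\theta)$, define a vector field $F$ by
$$\begin{aligned}
\dot x&=f(x)+b_2(\theta)w,\\
\dot w&=-w+b_1(\theta)(\Delta(x)-w),\\
\dot\theta&=1-a_1(\theta)a_2(x).
\end{aligned} \tag{11}$$
The smooth functions $a_1,a_2$ take values in $[0,1]$. The first is supported in $(-1,1)$ with $a_1(0)=1$. The second is supported in $\mathcal X_{\eta'}$ and equals one near $\mathcal X$. For a small $\sigma>0$, the smooth pulses $b_1,b_2\ge0$ are supported in $(1,1+\sigma)$ and $(1+\sigma,1+2\sigma)$, with integrals $1/\sigma$ and $1$ respectively. The set $\mathcal C=\mathcal X\times\{0\}\times\{0\}$ is invariant and carries the plant dynamics.

Call a $C^1$ curve a *$\mu$-solution* if $\|\dot\zeta-F(\zeta)\|\le\mu$. We claim that, for small $\sigma$ and then small $\mu$, every $\mu$-solution starting within $\mu$ of $\mathcal C$ satisfies, as long as it is defined,
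$$x(t)\in\mathcal X_{3\nu},\qquad\|w(t)\|\le1,\qquad\int_t^{t+2}\|\dot x-f(x)\|\,ds\le3\nu. \tag{12}$$
The bound on $w$ holds because $w^\top\dot w\le-1+\mu<0$ when $\|w\|=1$. For the other bounds we follow two alternating phases.

In the *waiting phase*, $\theta\in[-1,1]$ and $b_2=0$. Suppose that the phase begins with $x\in\mathcal X_{\eta'}$. It can end only at $\theta=1$, and $\dot\theta\ge1/2$ whenever $x\notin\mathcal X_{\eta'}$. So at each moment of the phase, $x$ has visited $\mathcal X_{\eta'}$ within the last four time units. Choice 2 gives $x\in\mathcal X_\eta$ throughout, if $\mu$ is small.

In the *active phase*, $\theta$ runs from $1$ to $\tau-1$, starting with $x=\bar x\in\mathcal X_\eta$. Take first $\mu=0$, so that $\dot\theta=1$. During the first pulse $x=\bar x+O(\sigma)$, and variation of constants gives $w=\Delta(\bar x)+O(\sigma+e^{-1/\sigma})$ at its end. During the second pulse, $x$ follows the segment from $\bar x$ to $\bar x+\Delta(\bar x)$ up to $O(\sigma)$. Afterwards it follows $f$. By choice 4, for small $\sigma$ the point $x$ stays in the interior of $\mathcal X_{3\nu}$ and ends in the interior of $\mathcal X_{\eta'}$. Moreover, $\int\|\dot x-f(x)\|<2\nu$ over the phase.

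These strict conditions concern a bounded time and a compact set of initial states, so they persist for small $\mu$. Successive pulses $b_2$ are more than two time units apart. Induction over the phases proves (12).

*Step 2: An observable output.* Let $K=\{\zeta:x\in\mathcal X_{4\nu},\ \|w\|\le2\}$. The field $F$ has no zero in $K$, since at each point either $\dot\theta=1$ or $\dot x=f(x)\ne0$. We seek a smooth output $c$, equal to $h(x)$ on $\mathcal C$ and within $\nu$ of it on $K$, for which
$$\mathcal O=(c,L_Fc,\dots,L_F^{m-1}c)$$
is an injective immersion on $K$. This is a relative form of Takens' genericity argument [14].

Let $\psi_0\ge0$ be smooth with zero set $\mathcal C$, and let $(\psi_1,\dots,\psi_{n+1})=(w,\sin(2\pi\theta/\tau))$. Put
$$c=h(x)+\sum_{j=0}^{n+1}\psi_jQ_j.$$
Here the $Q_j$ are $\mathbb R^p$-valued polynomials on $\mathbb R^{2n+2}\supset\mathcal M$. Their degree is bounded, but high enough to prescribe $m$-jets at any two distinct points.

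A failure has the form $\mathcal O(\zeta)-\mathcal O(\zeta')=0$ with $\zeta\ne\zeta'$, or $D\mathcal O(\zeta)v=0$ with $v\ne0$. Each is a system of $mp$ equations, affine in $Q=(Q_j)$, indexed by a point of a manifold of dimension $4n+2$. Call an index *regular* if the linear part in $Q$ is onto. Regular indices form an open set, and the solutions over this set form a manifold of dimension $\dim Q+4n+2-mp<\dim Q$. Its projection to the space of $Q$ has measure zero. So some arbitrarily small $Q$ has no failure at a regular index.

It remains to check that every index over $K$ is regular or cannot fail. Let $\Phi_t$ be the flow of $F$. Up to exchanging $\zeta$ and $\zeta'$, there are three cases.

- Suppose $\zeta\notin\mathcal C$. Then $\psi_0Q_0$ can have any $m$-jet at $\zeta$ and zero $m$-jet at $\zeta'$. In coordinates with $F=\partial_1$, the operators $\partial_1^i$, $0\le i<m$, are linearly independent, and so are the operators $\partial_v\partial_1^i$. Both kinds of index are regular.
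- Suppose $\zeta\in\mathcal C$ and $v$ has a nonzero $(w,\theta)$-component. Choose $j\ge1$ with $D\psi_j(\zeta)v\ne0$. Since $\psi_j$ vanishes on $\mathcal C$, the contribution of $Q_j$ to $D\mathcal O(\zeta)v$ is the $(m-1)$-jet at $t=0$ of $[D(\psi_j\circ\Phi_t)(\zeta)v]\,Q_j(\Phi_t(\zeta))$. The first factor is nonzero at $t=0$ and the second has an arbitrary jet. The index is regular.
- Otherwise $\zeta,\zeta'\in\mathcal C$, or $\zeta\in\mathcal C$ and $v=(v_x,0,0)$. The perturbation then contributes nothing, because $\{w=0,\theta=0\}$ is invariant near $\mathcal C$ and both $\psi_0$ and $D\psi_0$ vanish on $\mathcal C$. Assumption 1 excludes failure.

*Step 3: The readout.* Cut off $F$ and $c$ outside a neighborhood of $K$. The map
$$\mathcal T(\zeta)=\int_0^\infty e^{As}Bc(\Phi_{-s}(\zeta))\,ds$$
is $C^2$ for large $k$, since derivatives of $\Phi_{-s}$ grow at most exponentially. It solves the KKL equation $D\mathcal T\,F=A\mathcal T+Bc$. Its blocks thus satisfy $\mathcal T_{j-1}=\mathcal T_j+k^{-1}L_F\mathcal T_j$, so $\mathcal T$ is an invertible linear image of
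$$(\mathcal T_m,\dots,L_F^{m-1}\mathcal T_m)=\int_0^\infty\frac{k^ms^{m-1}e^{-ks}}{(m-1)!}\,\mathcal O\circ\Phi_{-s}\,ds.$$
As $k\to\infty$, the right side tends to $\mathcal O$ in $C^1$ on compact sets. Hence $\mathcal T$ embeds a neighborhood of $K$ for large $k$, as in the high-gain argument of [15].

Let $A^\top P+PA\preceq-2\lambda P$. Near $\mathcal T(K)$, projection to the $P$-nearest point of the embedded manifold is well defined and $C^1$. Write it as $r\mapsto\mathcal T(\pi(r))$. Set $\omega=c\circ\pi$ near $\mathcal T(K)$ and extend it with compact support. Since $H(x)=\mathcal T(x,0,0)$ on $\mathcal X$, this readout has zero loss.

Along a closed-loop solution put $\zeta=\pi(r)$ and $e=r-\mathcal T(\zeta)$. The KKL equation gives
$$\dot r=D\mathcal T(\zeta)F(\zeta)+Ae,\qquad\dot e=D\mathcal T(\zeta)\big(F(\zeta)-\dot\zeta\big)+Ae.$$
The vector $e$ is $P$-orthogonal to the range of $D\mathcal T(\zeta)$, so
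$$\tfrac{d}{dt}\|e\|_P^2=2e^\top PAe\le-2\lambda\|e\|_P^2.$$
Also, $\dot\zeta=D\pi(r)\dot r$ is a continuous function of $r$ that equals $F(\zeta)$ when $e=0$. Thus $\zeta$ is a $\mu$-solution while it stays in $K$, provided $e(0)$ is small.

Now let $x_0\in\mathcal X$ and $\|v-y_{x_0}\|_\infty\le\delta$. For small $\delta$, uniformly in $x_0$, (2) makes $e(0)$ small and puts $\zeta(0)$ within $\min(\mu,\nu)$ of $(x_0,0,0)$. By (12), $\zeta$ never reaches the boundary of $K$, so (12) holds for all $t\ge0$. For any $x_t\in\mathcal X$ within $3\nu$ of $x(t)$, Gronwall's inequality gives
$$\|x(t+s)-\phi_s(x_t)\|\le6\nu e^{2\operatorname{Lip}(f)},\qquad0\le s\le2.$$
The forecast $\hat u=c(\zeta)$ is within $\nu$ of $h(x)$. By (10), $d_t(\hat u,x_t)\le\varepsilon$ for all $t\ge0$.

Finally, if $\mathcal X$ is asymptotically stable, take $F=f$, $c=h$ and $K=\mathcal X_{4\nu}$ with $\nu$ small. A smooth converse Lyapunov function gives the bounds on $x$ in (12), and Assumption 1 replaces Step 2. Step 3 is unchanged. ∎

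The clock $\theta$ and the memory $w$ are at rest on the data, so the training loss cannot see them. They act only when a forecast drifts away. Note also that Step 3 with $F=f$ and $c=h$ always yields a Lipschitz zero-loss readout. The lower bound (4) is therefore attainable under Assumption 1 alone.

## V. Why There Is No Intermediate Horizon

Let $\mathcal X$ now be a hyperbolic set without equilibria. Assume that it is *locally maximal*, that is, the largest invariant subset of one of its neighborhoods. A *time change* is a function $\vartheta$ with $\vartheta(0)=0$ and difference quotients in $[1/2,2]$. We use four standard facts [16], [17].

- **(H1) Invariant discs.** For some $a_0,C_0,\lambda_0>0$, the discs $W^u_{a_0}(x)$ depend continuously on $x\in\mathcal X$ in the $C^2$ topology. For $t\ge0$, the map $\phi_{-t}$ multiplies $d^u$ on them by at most $C_0e^{-\lambda_0t}$. The analogous statement holds for stable discs and $\phi_t$.
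- **(H2) Local product structure.** For every $a>0$, if $x,x'\in\mathcal X$ are close enough, then $S_a(x)$ meets $\phi_s(W^s_a(x'))$ for some $|s|<a$.
- **(H3) Shadowing.** For every $a>0$ there is $\nu>0$, independent of $T$, with the following property. If a curve $\xi$ satisfies (5) for all $t\in[0,T]$, then $\|\xi(t)-\phi_{\vartheta(t)}(q)\|<a$ on $[0,T]$ for some $q\in\mathcal X$ and some time change $\vartheta$.
- **(H4) Asymptotic phase.** For every $a>0$, a point whose forward orbit stays close enough to $\mathcal X$ lies in $W^s_a(x)$ for some $x\in\mathcal X$.

**Proposition V.1 (Horizon Dichotomy).** *Let $\mathcal X$ be a locally maximal hyperbolic set without equilibria, and let Assumption 1 hold.*

**A.** *If all unstable slices of $\mathcal X$ are locally contractible, then the conclusion of Proposition IV.1 holds. In particular, for every $\varepsilon>0$, a linear reservoir whose dimension does not depend on $\varepsilon$ has a zero-loss readout with $T(\varepsilon,\delta)=\infty$ for small $\delta$.*

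**B.** *Otherwise there are $\varepsilon_0,C>0$, depending only on (1) and $\mathcal X$, such that every continuous forecaster satisfies*
$$T(\varepsilon_0,\delta)\le C\big(1+\log(1/\delta)\big),\qquad0<\delta\le1. \tag{13}$$
*By (4), this order of growth is attained.*

*Proof.* We first record the usual expansivity estimate. Fix a small $a>0$. Suppose that $q,q'\in\mathcal X$ satisfy $d^u(q,q')\le2a$, and that $\|\phi_{\vartheta(t)}(q)-\phi_{\vartheta'(t)}(q')\|\le a$ on $[0,T]$ for two time changes. Then
$$d^u(q,q')\le C_0a_0e^{-\lambda_0T/2}. \tag{14}$$
To see this, put
$$\psi(t)=d^u(\phi_{\vartheta(t)}(q),\phi_{\vartheta(t)}(q'))+|\vartheta'(t)-\vartheta(t)|.$$
The field $f$ is uniformly transverse to the unstable discs. So there are $a_1\le a_0$ and $C_1$, independent of $a$, such that $\psi(t)\le a_1$ implies $\psi(t)\le C_1a$. If $\max(2,C_1)\,a<a_1$, continuity gives $\psi(T)<a_1$. Now (14) follows from (H1) and $\vartheta(T)\ge T/2$.

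**A.** We verify Assumption 2. For small $\eta$, consider the compact set
$$Y=\{z:\phi_t(z)\in\mathcal X_\eta\text{ for all }t\ge0\}.$$
By (H4) and (H1), $\phi_t(Y)$ approaches $\mathcal X$ uniformly.

Fix $x\in\mathcal X$ and a much smaller radius $b$. The closed discs
$$Z(q)=\bigcup_{|s|\le b}\phi_s\big(\overline{W^s_b(q)}\big),\qquad q\in\overline{S_b(x)},$$
lie in $Y$ and vary continuously with $q$. If two of them meet, the forward orbits of their base points stay $O(b)$-close, so the base points coincide by (14). Their union is therefore homeomorphic to the product of $\overline{S_b(x)}$ with a closed disc.

This union is a neighborhood of $x$ in $Y$. Indeed, by uniform attraction and continuity, the forward orbit of a point $z\in Y$ near $x$ stays as near $\mathcal X$ as we wish. By (H4), $z$ lies in a short stable disc of some $x'\in\mathcal X$ near $x$. By (H2), it then lies in $Z(q)$ for some $q$ near $x$.

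Hence $\mathcal X$ has a relatively open neighborhood $Y_0$ in $Y$ that is locally compact and locally contractible. By Borsuk's theorem, every such subset of $\mathbb R^n$ is a retract of an open neighborhood [18, IV.8.12]. The restriction of this retraction to a compact neighborhood of $\mathcal X$ satisfies Assumption 2.

**B.** Suppose that, for one continuous forecaster and one $\delta\le1$,
$$T(\varepsilon_0,\delta)>T:=C(1+\log(1/\delta)).$$
We show that the slices are locally contractible, provided $\varepsilon_0$ is small and $C$ is large. Take $\eta=c_1\delta\le a/2$, where $c_1$ depends only on the plant and is small enough that $z\in W^u_\eta(x)$ implies $\|y_z-y_x\|_\infty\le\delta$.

Fix $x_*\in\mathcal X$. Let $\mathcal L$ be the union of the strong unstable manifolds along its orbit, with its manifold topology. The set
$$\mathcal L_\eta=\bigcup_{x\in\mathcal X\cap\mathcal L}W^u_\eta(x)$$
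is open in $\mathcal L$. On it, $z\mapsto y_z$ is continuous in $\|\cdot\|_\infty$, by (H1) and boundedness of $f$. Let $\xi_z$ be the decoded curve of $\mathcal F(y_z)$.

*Step 1: One forecast moves a point closer to the data.* For $z\in\mathcal L_\eta$, let $G(z)$ be the set of $q\in\mathcal X$ such that $d^u(q,z)<a$ and, for some time change $\vartheta$,
$$\|\xi_z(t)-\phi_{\vartheta(t)}(q)\|<a/2,\qquad0\le t\le T.$$

This set is nonempty if $\varepsilon_0$ is small. Indeed, let $z\in W^u_\eta(x)$ with $x\in\mathcal X$. Lemma II.1 and (H3) give a point of $\mathcal X$ whose orbit shadows $\xi_z$ as closely as we wish. That point is close to $x$, since the first window is accurate. By (H2) and (H1), we can replace it by a point of $S_{a/2}(x)$ whose forward orbit stays close to its own. This choice of $\varepsilon_0$ depends only on $a$ and the plant. By (14), the $d^u$-diameter of $G(z)$ is at most $\varrho=C_0a_0e^{-\lambda_0T/2}$.

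The sets $G(z)$ have local continuous selections. Fix $q\in G(z)$. Each $z'$ near $z$ lies in a short unstable disc through $\phi_s(z)$, where $s=s(z')$ is small and continuous. The conditions defining $G$ are strict and involve a compact time interval, so $\phi_s(q)\in G(z')$.

Average these selections in $\mathbb R^n$ with a partition of unity on $\mathcal L_\eta$. The average at $z$ is within $\varrho$ of $G(z)$. Project it to the nearest point of the unstable disc of radius $3a$ about $z$. By the uniform $C^2$ bounds in (H1), this projection is unique and continuous when $C$ is large. We obtain a continuous map $R:\mathcal L_\eta\to\mathcal L$ with
$$d^u(R(z),z)\le2a,\qquad d^u(R(z),\mathcal X)\le C_2\varrho, \tag{15}$$
where $C_2$ depends only on the plant.

*Step 2: Iteration reaches the data.* We have $\varrho=C_0a_0(\delta/e)^{\lambda_0C/2}$ and $\eta=c_1\delta$. For large $C$, independent of $\delta$, (15) therefore shows that $\phi_1\circ R$ maps $\mathcal L_\eta$ into itself. Define
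$$\Gamma(z)=\lim_{j\to\infty}\phi_{-j}\big((\phi_1\circ R)^j(z)\big).$$
Terms $j$ and $j+1$ are at $d^u$-distance at most $2aC_0e^{-\lambda_0j}$, and term $j$ is within $C_0\eta e^{-\lambda_0j}$ of $\mathcal X$. The limit is thus uniform and defines a continuous map $\Gamma:\mathcal L_\eta\to\mathcal X$ with
$$d^u(\Gamma(z),z)\le a_2:=\frac{2aC_0}{1-e^{-\lambda_0}}.$$
We take $a$ small enough at the outset that $a_2<a_0/2$, so all these points stay within the discs of (H1).

*Step 3: Rescaling gives a contraction.* For $t\ge0$, the map $\Gamma_t=\phi_{-t}\circ\Gamma\circ\phi_t$ is defined on an open neighborhood of $\mathcal X\cap\mathcal L$ in $\mathcal L$. It takes values in $\mathcal X$ and moves points by at most $C_0a_2e^{-\lambda_0t}$ along their unstable discs.

Given a small $b>0$, choose $t_0$ so that this displacement is below $b/2$ for $t\ge t_0$. Then choose $b'<b/2$ so that $\Gamma_{t_0}$ is defined on $W^u_{b'}(x_*)$. Let $\Gamma_\infty$ be the identity. The maps
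$$\Gamma_t:S_{b'}(x_*)\to S_b(x_*),\qquad t\in[t_0,\infty],$$
form a homotopy from $\Gamma_{t_0}$ to the inclusion. The map $\Gamma_{t_0}$ extends over the contractible disc $W^u_{b'}(x_*)$ with values in $S_b(x_*)$, so it is homotopic to a constant. Since $x_*$ and $b$ were arbitrary, all slices are locally contractible. This contradicts the hypothesis of B and proves (13). ∎

The proof explains the absence of intermediate horizons. A forecast that stays plausible for a large multiple of $\log(1/\delta)$ locates a point much closer to the data than the one it started from. It can then be restarted indefinitely.

**Corollary V.2 (One Unstable Direction).** *Suppose in addition that $\mathcal X$ is transitive and has a one-dimensional unstable bundle. Then case A holds if and only if $\mathcal X$ is a single periodic orbit or an attractor of the plant.*

*Proof.* The slices of a periodic orbit are points, and those of an attractor are arcs. Conversely, if some slice contains an arc, then $\mathcal X$ is an attractor [19, Section 5]. Otherwise the slices are totally disconnected, and local contractibility makes every point isolated in its slice. Unless $\mathcal X$ is a single periodic orbit, this fails at a periodic point, where homoclinic points accumulate. ∎

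Thus no reservoir forecasts a three-dimensional hyperbolic chaotic saddle plausibly forever under noise. With more unstable directions, a reservoir can supply stability that a chaotic plant lacks. Take a hyperbolic attractor $\mathcal A$, append a scalar equation $\dot z=\mu z+\psi(x)$ with $\mu>0$ and $\psi$ smooth, and measure the full state. The bounded solutions over $\mathcal A$ form the graph
$$z=-\int_0^\infty e^{-\mu t}\psi(\phi_t(x))\,dt.$$
This is a non-attracting, locally maximal hyperbolic set. Graphs of this type can be nowhere differentiable [20]. Its slices are nevertheless continuous graphs over discs, so case A applies.

## VI. Discussion

Zero training loss gives a reservoir an internal model of the data [2]. For hyperbolic data, we have determined when such a model can also stay plausible forever under measurement noise. When it cannot, the Gronwall bound of [2] already has the right order, even for the weak goal of resembling the data. More neurons or better training cannot change that order. For the Lorenz attractor, Proposition IV.1 and Corollary III.2 give an infinite horizon in one time direction and a logarithmic horizon in the other. This is consistent with the experiments in [9], whose trained reservoirs are approximate models.

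Three questions remain open. Our upper bounds concern worst-case noise and do not estimate the probability of failure under random noise. Our readout is constructed from the plant, and we do not know which training procedures find one like it. Finally, outside uniform hyperbolicity, Sections III and IV give a necessary condition and a sufficient condition but no complete characterization.
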